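# On the limits of likelihood-based cross-validation in nonparametric smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chaudhuri and Dewanji (1995) argued heuristically that leave-one-out likelihood cross-validation of a weighted maximum likelihood smoother nearly minimizes the squared error weighted by Fisher information. We determine how far this is true for an equally spaced design of $n$ points on the $d$-dimensional torus. For every $\varepsilon\in(0,1)$ we construct an identifiable family satisfying their Cramér-type conditions in which the smoother has the asymptotic risk of the Nadaraya–Watson estimate, yet cross-validation over all windows of at most $n^{1-\varepsilon}$ points is inconsistent. More generally, suppose that gross errors contribute $O(k^{-a})$, $a>1$, to the mean squared error of a fit based on $k$ observations. Under a local fourth moment condition, for twice continuously differentiable regression functions and geometric grids of window sizes, the worst-case squared error after cross-validation is $n^{-\eta+o(1)}$, where $\eta=\min\{4/(4+d),\,(4/d)(1-1/a)\}$. In this setting cross-validation is asymptotically optimal if $a>1+d/4$, and it can lose a power of $n$ if $a<1+d/4$.

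*Keywords:* Cramér conditions; Fisher information; Inconsistency; Lower bound; Maximum likelihood cross-validation; Weighted maximum likelihood

## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent responses with densities $f\{y\mid\theta(X_i)\}$, where $f$ is known and the real-valued function $\theta$ is not. One can estimate $\theta(x)$ by maximizing a likelihood weighted towards the observations near $x$ (Tibshirani and Hastie, 1987; Staniswalis, 1989), and choose the amount of smoothing by maximizing the leave-one-out likelihood. Under Cramér-type conditions, Chaudhuri and Dewanji (1995) proved that the weighted likelihood equation has a consistent, asymptotically normal root. A Taylor expansion then led them to expect that cross-validation nearly minimizes a sum of squared errors weighted by Fisher information. They noted that the expansion presupposes that every leave-one-out fit is close to its target.

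Optimality of cross-validation has been proved for least squares smoothers (Härdle and Marron, 1985) and robust smoothers (Leung, 2005). The closest result that we know is that of Richter and Dahlhaus (2019), for local likelihood estimates in locally stationary processes with a compact parameter set. In density estimation, likelihood cross-validation can fail when the tails of the sampled density are too heavy for the kernel (Schuster and Gregory, 1981; Hall, 1987).

This note asks whether good behavior of the smoother itself justifies the heuristic. It does not. In our examples the design is equally spaced, the data are exactly Gaussian, and the global maximizer of the weighted likelihood equals the weighted mean with probability tending to one. Nevertheless, the cross-validation function is strictly decreasing over a long range of window sizes, whatever the regression function with values in $[-1,1]$.

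The examples also show how much more is needed. If a fit from $k$ observations is grossly wrong with probability $O(k^{-a})$, the union bound protects all $n$ leave-one-out fits once $k\gg n^{1/a}$. This looks wasteful, since adjacent fits share almost all their data. We show that the exponent $1/a$ cannot be improved, and we prove a matching upper bound for general models under a local moment condition.

## 2. The estimate, the criterion and a family of models

To avoid boundary effects, let $\theta$ be continuous on the torus $(\mathbb R/\mathbb Z)^d$. Put $n=m^d$, $X_i=i/m$ and $\theta_i=\theta(X_i)$ for $i\in(\mathbb Z/m\mathbb Z)^d$. The parameter $t$ ranges over an open interval $J$. We write $g=\log f$, use primes for derivatives in $t$, and denote the Fisher information by $I(t)$.

The smoothing parameter is the number $k$ of observations in a window. For each $k$ in an infinite set $\mathcal K$, we are given a symmetric set $V_k\subset\mathbb Z^d\setminus\{0\}$ of $k$ points and symmetric weights $w_k(v)$ summing to one. For some constant $A\ge1$, we assume that

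$$\|v\|_\infty\le Ak^{1/d},\qquad k^{-A}\le w_k(v)\le A/k\qquad(v\in V_k).\tag{2.1}$$

This covers nearest-neighbor weights and, on natural grids of bandwidths, the Epanechnikov and biweight kernels. Only sizes in $\mathcal K_n=\{k\in\mathcal K:k\le(4A)^{-d}n\}$ are used, so that $\|v\|_\infty\le m/4$.

The leave-one-out fit $\hat\theta_{ik}$ is a maximizer over $t\in J$ of $\sum_vw_k(v)g(Y_{i+v}\mid t)$, chosen measurably from the observations in the window $i+V_k$. The criterion and the loss are

$$MLCV(k)=\sum_ig(Y_i\mid\hat\theta_{ik}),\qquad L_n(k)=\frac1n\sum_iI(\theta_i)(\hat\theta_{ik}-\theta_i)^2 .$$

Let $\hat k$ maximize $MLCV$ over a candidate set $K_n\subset\mathcal K_n$. The heuristic suggests that $L_n(\hat k)/\min_{K_n}L_n\to1$ in probability.

We now define a model $\mathcal F_a$ for each $a>0$, with $J=(-\infty,4)$. It is the $N(t,1)$ family for $t\le2$. For larger $t$ it passes through densities that slightly exceed a normal density on a few tiny cells and are extremely small around them. The missing mass is placed far to the right.

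A *level* is a number $N\in\{8,16,32,\dots\}$. Put

$$p_N=e^{-N},\qquad\rho_N=\tfrac12p_NN^{-a},\qquad b_N=\rho_N^2,\qquad\Lambda_s=e^{s^2}.$$

A *cell* of level $N$ is an interval $[lp_N,(l+1)p_N)\subset[-N,N]$ with $l\in\mathbb Z$. A *peak* of level $N$ is a pair $(z,S)$, where $z\in p_N\mathbb Z\cap[-2,2]$ and $S$ is a union of $s$ cells of that level, $1\le s\le N$.

Divide $[3,4)$ into consecutive intervals $J_8,J_{16},\dots$. Choose infinitely differentiable functions $\mu,\alpha,\gamma,D$ on $J$, and sets $S(t)$, as follows.

(a) For $t\le2$, $\mu(t)=t$ and $\alpha(t)=1$. For $2<t<3$, $2\le\mu\le3$ and $e^{-1}\le\alpha<1$.

(b) On $J_N$, $|\mu|\le2$ and $\exp(-\Lambda_N)\le\alpha\le e^{-1}$.

(c) The peaks of level $N$ are allotted disjoint closed intervals in the interior of $J_N$. On the interval of $(z,S)$ we have $\mu=z$, $S(t)=S$ and $\alpha=\exp(-\Lambda_s)$. There $\gamma$ is nonnegative, vanishes near both ends, and satisfies $\max(\alpha+\gamma)=\exp\{b_N(1+1/s)\}$. Outside these intervals, $\gamma=0$ and $S(t)=\emptyset$.

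(d) $D'>0$, $D\ge20$ on $[2,4)$, and $D\ge\Lambda_N$ on $J_N$.

Such functions exist because each level has finitely many peaks. Let $\phi$ be the standard normal density, and let $\psi\le1$ be an infinitely differentiable density with support $[0,2]$. Define

$$f(y\mid t)=\{\alpha(t)+\gamma(t)1_{S(t)}(y)\}\,\phi\{y-\mu(t)\}+\{1-M(t)\}\,\psi\{y-D(t)\},\tag{2.2}$$

where $M(t)$ is the integral of the first term. Then $M=1$ for $t\le2$, $M<1$ on $(2,3)$, and $M\le e^{-1}+Np_N<1/2$ on $J_N$. Thus (2.2) is a density, and $0<f\le2$.

Using remote parameter values to fit a given sample is an old device (Bahadur, 1958; Ferguson, 1982; Le Cam, 1990). In those examples it makes maximum likelihood inconsistent. Here a peak has so small an advantage that, apart from rare events, it wins only when the weighted mean is very close to a lattice.

## 3. Asymptotic analysis

We refer to the Cramér-type conditions of Chaudhuri and Dewanji (1995) as (C).

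**(C)** The densities have a common support, and $g$ is thrice continuously differentiable in $t$. We have $E_tg'=0$ and $E_tg'^2=-E_tg''=I(t)$, with $I$ finite, positive and continuous. On some neighborhood of each $t\in J$, $|g''|$ has a square integrable envelope and $|g'''|$ an integrable one under $f(\cdot\mid t)$.

The model $\mathcal F_a$ satisfies (C). Indeed, for $t$ in a compact set, $f(y\mid t)/\phi\{y-\mu(t)\}$ is bounded away from zero, and it and each of its $t$-derivatives are bounded. Hence each derivative of $g$ is $O(1+|y|)$. This gives the envelopes, the two identities and the continuity of $I$. For $t\le2$ we have $I(t)=1$. For $t>2$ and $y>D(t)-1$, $\partial f/\partial t$ is an analytic function of $y$ plus

$$-M'\psi(y-D)-(1-M)D'\,\partial_y\psi(y-D).$$

The latter has compact support. It is not identically zero, since $\psi$ solves no first-order homogeneous linear equation with constant coefficients. Therefore $I(t)>0$.

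The model is also identifiable. For $t>2$, the point $D(t)+2$ is the smallest beyond which $f(\cdot\mid t)$ is a multiple of a normal density, and $D$ is strictly increasing.

Below, $c$ and $C$ are positive constants that do not depend on $n$, $k$ or $i$. We use two standard inequalities for independent variables and weights $W_j\ge0$ with $\sigma^2=\sum W_j^2$. By the Marcinkiewicz–Zygmund inequality, centered variables $\xi_j$ satisfy

$$E\Big|\sum W_j\xi_j\Big|^q\le C_q\sigma^q\max_jE|\xi_j|^q\qquad(q\ge2).\tag{3.1}$$

If changing the $j$th variable changes a function $F$ by at most $W_j$, then $\Pr(F-EF\ge u)\le\exp(-2u^2/\sigma^2)$ for $u>0$ (McDiarmid, 1989).

We also use the following fact. If $Z$ is normal with standard deviation $\tau$ and $0<\rho\le p/2$, then

$$\frac{2\rho}p\Big(1-\frac p\tau\Big)\le\Pr\{\operatorname{dist}(Z,p\mathbb Z)\le\rho\}\le\frac{2\rho}p\Big(1+\frac p\tau\Big).\tag{3.2}$$

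This holds because the density of $Z$ modulo $p$ differs from $1/p$ by at most the total variation of the density of $Z$, which is less than $1/\tau$. The upper bound is trivially true for $\rho>p/2$.

### 3.1. Behavior of the estimate in $\mathcal F_a$

Our first theorem allows arbitrary weights.

**Theorem 3.1.** *In $\mathcal F_a$, let $Y_1,\dots,Y_n$ be independent with parameters in $[-1,1]$. Let $W_j\ge0$ be constants summing to one, and put $\sigma^2=\sum W_j^2$ and $\bar Y=\sum W_jY_j$. The weighted likelihood always attains its maximum over $J$, and every maximizer equals $\bar Y$ or lies in $[2,4)$. With probability at least $1-C_a\sigma^{2a}$, we have $|\bar Y|\le3/2$ and $\bar Y$ is the only maximizer.*

**Proof.** Put

$$\mathcal L(t)=\sum_jW_j\log\frac{f(Y_j\mid t)}{\phi(Y_j-\bar Y)},\qquad\nu(S)=\sum_jW_j1_S(Y_j),\qquad T(x)=\sum_jW_jY_j^21\{Y_j\ge x\}.$$

For $t>2$ and $y\ge20$, the ratio $f(y\mid t)/\phi\{y-\mu(t)\}$ is at most $e^{y^2-1}$. Consequently

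$$\begin{aligned}
\mathcal L(t)&=-\tfrac12(t-\bar Y)^2&&(t\le2),\\
\mathcal L(t)&\le-\tfrac12\{\mu(t)-\bar Y\}^2+T(20)&&(2<t<3),\\
\mathcal L(t)&\le-\tfrac12\{\mu(t)-\bar Y\}^2-1+\nu\{S(t)\}+2b_N+T(\Lambda_N)&&(t\in J_N).
\end{aligned}\tag{3.3}$$

Thus $\mathcal L(t)\to-\infty$ as $t\to-\infty$, and $\limsup_{t\uparrow4}\mathcal L(t)\le\max_{[-2,2]}\mathcal L$. Since $\mathcal L$ is continuous, its maximum is attained. A maximizer below $2$ must equal $\bar Y$.

Let $N_0=1/(64\sigma^2)$. Let $\mathcal G$ be the event that

$$|\bar Y|\le3/2,\qquad T(20)<1/8,\qquad\nu(S)\le1/2\ \text{ for all peaks of levels }N\le N_0 .$$

We claim that

$$\Pr(\mathcal G^c)\le C_q\sigma^q\qquad\text{for every }q\ge2.\tag{3.4}$$

For the first two requirements this follows from (3.1), because $|E\bar Y|\le1$ and $ET(20)<1/16$. For the third, fix $N\le N_0$. By the Cauchy–Schwarz inequality,

$$\max_S\nu(S)\le Np_N+\Big[N\sum_B\{\nu(B)-E\nu(B)\}^2\Big]^{1/2},$$

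where $B$ runs over the cells of level $N$. The right side has expectation at most $1/4+\sqrt N\sigma\le3/8$. McDiarmid's inequality gives $\Pr\{\max_S\nu(S)>1/2\}\le\exp\{-1/(32\sigma^2)\}$. There are at most $\sigma^{-2}$ such levels, which proves (3.4).

On $\mathcal G$ we have $\mathcal L(\bar Y)=0$. By (3.3), any other $t$ with $\mathcal L(t)\ge0$ lies in the interval of a peak $(z,S)$ of some level $N>N_0$, and $(z-\bar Y)^2/2\le2b_N+T(\Lambda_N)$. So either $T(\Lambda_N)>b_N$ or $\operatorname{dist}(\bar Y,p_N\mathbb Z)\le\sqrt6\rho_N$.

By Markov's inequality, the first event has probability at most $C/(\Lambda_Nb_N)\le CN^{-a}$. By (3.2), so does the second, since $p_N\le1/N\le64\sigma$. Summing over the levels $N>N_0$ and using (3.4) completes the proof. □

The theorem can be applied conditionally on the regressors. Hence, for continuous $\theta$ with values in $[-1,1]$, the global maximizer is a consistent and asymptotically normal root for every system of weights allowed by Chaudhuri and Dewanji. If $a>1$, the Borel–Cantelli lemma also shows that the ordinary maximum likelihood estimate of a parameter in $[-1,1]$ is eventually equal to the sample mean, almost surely.

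For the weights (2.1), let $\bar Y_{ik}=\sum_vw_k(v)Y_{i+v}$ be the leave-one-out Nadaraya–Watson estimate. Its risk is $R_n(k)=n^{-1}\sum_iE(\bar Y_{ik}-\theta_i)^2\ge1/k$. When $|\theta|\le1$, the event $\hat\theta_{ik}\ne\bar Y_{ik}$ has probability $O(k^{-a})$, and on it $1\le|\hat\theta_{ik}-\theta_i|\le5$. The contribution to $R_n(k)$ from $|\bar Y_{ik}|>2$ is exponentially small in $k$. Therefore

$$EL_n(k)=R_n(k)+O(k^{-a}),\qquad|\hat\theta_{ik}-\theta_i|\ge\min(|\bar Y_{ik}-\theta_i|,1).\tag{3.5}$$

For $a>1$, the two estimates thus have asymptotically equal risks along every sequence $k\to\infty$.

### 3.2. Failure of cross-validation

Put $\kappa_n=(n/\log^2n)^{1/a}$.

**Theorem 3.2.** *Consider $\mathcal F_a$, and let $\theta$ take values in $[-1,1]$. There is a constant $k_0=k_0(a,A,d)$ such that, with probability tending to one,*

$$\begin{aligned}
MLCV(k)&\ge-2n\Lambda_k&&\text{for all }k\in\mathcal K_n,\\
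MLCV(k)&<-2n\Lambda_{k-1}&&\text{for all }k\in\mathcal K_n\cap[k_0,\kappa_n].
\end{aligned}\tag{3.6}$$

*In particular, each size in $[k_0,\kappa_n]$ is beaten by every smaller size. If $\min K_n$ is bounded and $\max K_n\le\kappa_n$, then $\Pr\{\hat k\le C,\ L_n(\hat k)\ge c\}\to1$.*

**Proof.** *Step 1: the form of a maximizer.* Suppose that $t\in J_N$ maximizes the likelihood of a window whose observations are all below $\Lambda_N$. Then $S(t)$ is nonempty, and each of its cells contains an observation of the window.

Indeed, if $S(t)$ contained no observation, the parameter value $\mu(t)\in[-2,2]$ would give a larger likelihood. If $S(t)$ has both occupied and empty cells, delete an empty one. By (c), the resulting peak, at the maximum of its $\gamma$, has a strictly larger density at every observation.

*Step 2: the first inequality.* Let $t=\hat\theta_{ik}$. If $t<3$, then $-\log\alpha(t)\le1$. If $t\in J_N$, then either some observation in the window is at least $\Lambda_N\ge-\log\alpha(t)$, or Step 1 gives $-\log\alpha(t)\le\Lambda_k$. In all cases $\mu(t)^2\le9+\bar Y_{ik}^2$. Hence

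$$-g(Y_i\mid t)\le\Lambda_k+\sum_{v\in V_k}|Y_{i+v}|+10+Y_i^2+\bar Y_{ik}^2 .$$

With probability tending to one, $\sum Y_i^2\le4n$. Then $\sum_i\bar Y_{ik}^2\le4n$ for every $k$, by Jensen's inequality. It follows that $MLCV(k)\ge-n(\Lambda_k+2k+18)\ge-2n\Lambda_k$, since $k\ge2$.

*Step 3: indices that incur a large penalty.* Fix $k\ge k_0$, and let $N_k$ be the level in $[k,2k)$. Call $i$ a *hit* if $\operatorname{dist}(\bar Y_{ik},p_{N_k}\mathbb Z)\le\rho_{N_k}$. Call $i$ *typical* if both of the following hold:

- its window satisfies the event $\mathcal G$;
- the $k+1$ values $Y_i$ and $Y_{i+v}$, $v\in V_k$, lie in $[-k/2,k/2]$ and are more than $e^{-k/(64A)}$ apart.

Here $\sigma^2\le A/k$. By (3.4) and the union bound, $i$ is atypical with probability $O(k^{-q})$ for every $q$. Take $k_0\ge8$ so large that every level $N>k/(64A)$ has $\Lambda_N>k$ and $2b_N<2p_N<k^{-A}$.

Suppose that $i$ is a typical hit. Consider the peak of level $N_k$ formed by the lattice point nearest to $\bar Y_{ik}$ and the $k$ cells occupied by the window. At the maximum of its $\gamma$, it has $\mathcal L\ge b_{N_k}-\rho_{N_k}^2/2>0$. As in the proof of Theorem 3.1, every maximizer therefore belongs to a peak $(z,S)$ of a level $N>k/(64A)$.

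By (3.3), $1-\nu(S)<2b_N<k^{-A}$, so $S$ contains all $k$ observations of the window. No cell of level $N$ contains two of the $k+1$ values. Step 1 now shows that $S$ has exactly $k$ cells and that $Y_i\notin S$. Thus

$$g(Y_i\mid\hat\theta_{ik})\le-\Lambda_k\qquad\text{for every typical hit }i.\tag{3.7}$$

*Step 4: counting hits.* Order the box $Q=\{1,\dots,\lfloor m/2\rfloor\}^d$ lexicographically, and let $v^*$ be the lexicographically largest element of $V_k$. Distinct points of $Q+V_k$ remain distinct modulo $m$. So, for $i\in Q$, the observation $Y_{i+v^*}$ enters $\bar Y_{ik}$ but no earlier mean.

Given all other observations, $\bar Y_{ik}$ is normal with standard deviation at least $k^{-A}>2p_{N_k}$. By (3.2), the conditional probability of a hit, given the earlier means, is at least $\pi_k=(2k)^{-a}/2$. The number of hits in $Q$ therefore stochastically dominates a binomial $(|Q|,\pi_k)$ variable. It is below $|Q|\pi_k/2$ with probability at most $\exp(-|Q|\pi_k/8)$. For $k\le\kappa_n$ this is at most $\exp(-c\log^2n)$, so the sum of these probabilities over $k$ tends to zero.

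Let $\zeta_k$ be the number of atypical indices in $Q$. Then $E\zeta_k\le C|Q|\pi_kk^{-2}\le|Q|\pi_k/8$, after increasing $k_0$ if necessary. For $k>\log n$, Markov's inequality gives $\Pr(\zeta_k>|Q|\pi_k/4)\le Ck^{-2}$. For $k\le\log n$, note that each indicator in $\zeta_k$ is independent of all but $Ck$ others. Chebyshev's inequality then bounds the same probability by $Ck^{1+2a}/n$. Over their respective ranges, both bounds sum to $o(1)$.

Thus, with probability tending to one, each $k\in\mathcal K_n\cap[k_0,\kappa_n]$ has at least $cnk^{-a}$ typical hits, where $c=c(a,d)$. Since $g\le1$, (3.7) gives

$$MLCV(k)\le n-cnk^{-a}\Lambda_k<-2n\Lambda_{k-1}$$

if $k_0$ is large enough. This proves (3.6).

*Step 5: inconsistency.* Under the stated conditions on $K_n$, (3.6) gives $\hat k\le\max(k_0,\min K_n)$. For fixed $k$, the variables $\min\{(\bar Y_{ik}-\theta_i)^2,1\}$ have means bounded away from zero and a finite range of dependence. Chebyshev's inequality and (3.5) finish the proof. □

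For $a<1$, the theorem applies to the whole of $\mathcal K_n$. For $1<a<1/(1-\varepsilon)$, it applies to $K_n=\mathcal K_n\cap[1,n^{1-\varepsilon}]$. If also $\varepsilon<d/(4+d)$, this range includes the order $n^{4/(4+d)}$. At that order, (3.5) gives the usual risk $O(n^{-4/(4+d)})$ for twice continuously differentiable $\theta$. Cross-validation is inconsistent all the same.

### 3.3. The exact rate under polynomial consistency

Call $K_n$ a *geometric grid* if the ratios of its consecutive elements lie between two constants greater than one, and

$$\min K_n\to\infty,\qquad\min K_n=n^{o(1)},\qquad\max K_n=o(n),\qquad\max K_n=n^{1-o(1)}.$$

For a general model, consider two further conditions.

**(M)** For some $\delta_0>0$, the function $G(y,t)=\max_{1\le r\le3}\sup_{|s-t|\le\delta_0}|g^{(r)}(y\mid s)|$ has $E_tG(Y,t)^4$ bounded for $t$ in the range of $\theta$.

**(P$_a$)** For each $\delta>0$, uniformly in $i$ and $k\in K_n$,

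$$E\big[(\hat\theta_{ik}-\theta_i)^21\{|\hat\theta_{ik}-\theta_i|>\delta\}\big]=O(k^{-a}).$$

Condition (P$_a$) is a quantitative form of pointwise consistency. Put

$$\eta=\min\Big\{\frac4{4+d},\ \frac4d\Big(1-\frac1a\Big)\Big\}.$$

**Theorem 3.3.** *Let $1<a<1+d/4$, and let $K_n$ be a geometric grid. Consider $\mathcal F_a$ with any nonconstant continuous $\theta$ taking values in $[-1,1]$. Then* (C), (M) *and* (P$_a$) *hold, and with probability tending to one,*

$$L_n(\hat k)\ge c\,n^{-\eta}(\log n)^{-8/(ad)}.$$

*If $\theta$ is also twice continuously differentiable, then $\min_{K_n}L_n=O_P(n^{-4/(4+d)})$. Hence $L_n(\hat k)/\min_{K_n}L_n$ exceeds a positive power of $n$ with probability tending to one.*

**Proof.** Condition (M) holds because the model is normal near $[-1,1]$. Condition (P$_a$) follows from Theorem 3.1 and normal tail bounds, since $E\bar Y_{ik}-\theta_i\to0$ uniformly.

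Let $k^+=\max K_n$, so that $n(k^+)^{-a}\to0$. By Theorem 3.1, with probability tending to one all $n$ fits at $k^+$ are weighted means lying in $[-3/2,3/2]$. If also $\sum Y_i^2\le4n$, then $MLCV(k^+)\ge-9n$. Comparison with (3.6) gives $\Pr(\hat k>\kappa_n)\to1$.

With probability tending to one, $|\bar Y_{ik}|\le2$ for all $i$ and all $k>\kappa_n$. For these $k$, (3.5) then gives

$$L_n(k)\ge\frac1{9n}\sum_i(\bar Y_{ik}-\theta_i)^2.\tag{3.8}$$

Choose $\lambda\in\mathbb Z^d\setminus\{0\}$ at which $\theta$ has a nonzero Fourier coefficient. Let $\theta^*$ and $\varepsilon^*$ be the discrete Fourier coefficients at $\lambda$, normalized by $1/n$, of $(\theta_i)$ and $(Y_i-\theta_i)$. Then $|\theta^*|\ge c$ for large $n$, and $\varepsilon^*=O_P(n^{-1/2})$. The corresponding coefficient of $(\bar Y_{ik}-\theta_i)$ is

$$(\hat w_k-1)\theta^*+\hat w_k\varepsilon^*,\qquad\text{where }\hat w_k=\sum_vw_k(v)\cos(2\pi\lambda\cdot v/m).$$

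Put $h=(k/n)^{1/d}$, let $0<u<1$, and suppose without loss of generality that $\lambda_1\ne0$. For fixed $v_2,\dots,v_d$, at most $(|\lambda_1|+3)(2uk^{1/d}+1)$ values of $v_1$ with $|v_1|\le m/4$ satisfy $\operatorname{dist}(\lambda\cdot v/m,\mathbb Z)<uh$. By (2.1), all such $v\in V_k$ together have weight at most $C(u+k^{-1/d})$. This is below $1/2$ for a small fixed $u$ and large $k$. Since $1-\cos2\pi x\ge8\operatorname{dist}(x,\mathbb Z)^2$, we obtain $1-\hat w_k\ge4u^2h^2$.

For $k>\kappa_n$ we have $h^4\ge n^{-\eta}(\log n)^{-8/(ad)}$, and $\eta<1$. So $\varepsilon^*$ is negligible compared with $h^2$, uniformly in these $k$. Bessel's inequality and (3.8) give $L_n(k)\ge ch^4$ for all of them, with probability tending to one. This proves the lower bound.

Finally, for twice continuously differentiable $\theta$, the symmetry of the weights gives $R_n(k)=O(1/k+h^4)$. Apply (3.5) to an element of $K_n$ of order $n^{4/(4+d)}$. □

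No model satisfying the same conditions has a worse exponent.

**Theorem 3.4.** *Let $a>1$, let $K_n$ be a geometric grid, and let $\theta$ be continuous. Suppose that* (C), (M) *and* (P$_a$) *hold. If $k_n\le\max K_n$ and $k_n^a/n\to\infty$, then*

$$L_n(\hat k)\le\{1+o_P(1)\}\min_{k\in K_n,\ k\ge k_n}L_n(k).\tag{3.9}$$

*If $\theta$ is twice continuously differentiable, then $L_n(\hat k)=O_P(n^{-\eta+\varepsilon})$ for every $\varepsilon>0$. If in addition $a>1+d/4$, then $L_n(\hat k)/\min_{K_n}L_n\to1$ in probability.*

**Proof.** All bounds below hold for large $n$, uniformly in $i$ and $k\in K_n$. Write $G_j=G(Y_j,\theta_j)$ and $I_j=I(\theta_j)$. Fix $\delta\le\delta_0/2$ so small that $4\delta E_tG(Y,t)<I(t)$ throughout the range of $\theta$.

*Step 1: a localized fit.* Let $H(t)=\sum_jW_jg(Y_j\mid t)$ be the weighted log-likelihood of the window of $i$, where $W_j=w_k(j-i)$. Let $t_i$ maximize $H$ on $U_i=[\theta_i-\delta,\theta_i+\delta]$, with $t_i=\hat\theta_{ik}$ whenever $\hat\theta_{ik}\in U_i$.

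The oscillation of $\theta$ over a window tends to zero uniformly. Hence $|g''(Y_j\mid t)-g''(Y_j\mid\theta_j)|\le2\delta G_j$ for $t\in U_i$. By (3.1) with $q=4$, for suitable constants the event

$$\mathcal E=\{-C\le H''\le-c\text{ on }U_i\}$$

has $\Pr(\mathcal E^c)=O(k^{-2})$, and $EH''$ obeys the same bounds. Also,

$$EH'(\theta_i)=\sum_jW_j\big\{I_j(\theta_j-\theta_i)+O(|\theta_j-\theta_i|^2)\big\}.\tag{3.10}$$

Thus $EH'$ vanishes at a point $\theta_i+\beta_i$ with $|\beta_i|\le C|EH'(\theta_i)|=o(1)$.

Put $u_i=t_i-\theta_i=\beta_i+e_i$ and $\xi=H'(\theta_i+\beta_i)$. Then $E\xi=0$, $E\xi^2\ge c/k$ and $E\xi^4\le C/k^2$. On $\mathcal E$, $e_i$ has the sign of $\xi$, and $\min(|\xi|/C,\delta/2)\le|e_i|\le|\xi|/c$. Since $|e_i|\le2\delta$ always, $Ee_i^4\le C/k^2$.

Hölder's inequality gives $E\xi^+=E\xi^-\ge ck^{-1/2}$. By the Paley–Zygmund inequality, each of $\pm\xi$ therefore exceeds $ck^{-1/2}$ with probability at least $c$. Taking the sign that agrees with $\beta_i$ shows that $Eu_i^2\ge c/k$. Consequently $r=r(k)=\sum_iI_iEu_i^2$ satisfies

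$$c\Big(\frac nk+\sum_i\beta_i^2\Big)\le r\le C\Big(\frac nk+\sum_i\beta_i^2\Big).\tag{3.11}$$

Each $u_i$ is independent of all but $Ck$ others, so

$$\operatorname{Var}\Big(\sum_iI_iu_i^2\Big)\le Ck\sum_iE(2\beta_ie_i+e_i^2)^2\le Cr.\tag{3.12}$$

Moreover, with a deterministic $o(1)$ term,

$$\sum_i|u_i|^3\le o(1)\,r+4\sum_i|e_i|^3,\qquad E\sum_i|e_i|^3\le Crk^{-1/2}.\tag{3.13}$$

*Step 2: fluctuation of the localized criterion.* Put $\ell_i(t)=g(Y_i\mid t)-g(Y_i\mid\theta_i)$. For fixed $t\in U_i$, let

$$\Delta_i(t)=-E\ell_i(t)=\tfrac12I_i(t-\theta_i)^2+O(|t-\theta_i|^3).$$

Set $Z_i=\ell_i(t_i)+\Delta_i(t_i)$, and let $E_j$ denote integration over $Y_j$ alone. The map $t\mapsto\ell_i(t)+\Delta_i(t)$ is Lipschitz from $U_i$ into $L^2$, and $t_i$ does not involve $Y_i$. Therefore $E_iZ_i=0$ and $EZ_i^2\le CEu_i^2$.

Replace one observation $Y_j$ of the window by an independent copy, and mark the resulting quantities with a tilde. On $\mathcal E$, strong concavity and the first-order conditions at the two maximizers give

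$$|t_i-\tilde t_i|\le C\sup_{U_i}|H'-\tilde H'|\le C(G_j+\tilde G_j)/k.$$

As $\Pr(\mathcal E^c)=O(k^{-2})$, it follows that $E(Z_i-E_jZ_i)^2\le CE(t_i-\tilde t_i)^2\le Ck^{-2}$. For $j\ne i$,

$$EZ_iZ_j=E\{(Z_i-E_jZ_i)(Z_j-E_iZ_j)\}.$$

This is $O(k^{-2})$ if $j\in i+V_k$ and zero otherwise. Hence

$$E\Big(\sum_iZ_i\Big)^2\le Cr+Cn/k\le Cr.\tag{3.14}$$

*Step 3: gross errors.* Let $B_k=\{i:\hat\theta_{ik}\notin U_i\}$. Neither $\hat\theta_{ik}$ nor $t_i$ involves $Y_i$, and $E\ell_i(t)^+\le Ee^{\ell_i(t)}=1$ for every $t\in J$. So (P$_a$) gives

$$E\sum_{i\in B_k}\big\{1+(\hat\theta_{ik}-\theta_i)^2+\ell_i(\hat\theta_{ik})^++|\ell_i(t_i)|\big\}\le Cnk^{-a}\le Crk^{1-a}.\tag{3.15}$$

Gross errors may thus lower the criterion enormously, but they cannot raise it by much.

*Step 4: conclusion.* On a geometric grid, $\sum_{k\in K_n}(k/n+k^{-1/2}+k^{1-a})\to0$. Also $1/r(k)\le Ck/n$. Apply Chebyshev's and Markov's inequalities to (3.12)–(3.15), and sum over $K_n$. Uniformly in $k\in K_n$, we obtain

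$$nL_n(k)=r(k)\{1+o_P(1)\},\qquad MLCV(k)-\sum_ig(Y_i\mid\theta_i)\le-\tfrac12r(k)\{1+o_P(1)\},$$

with equality in the second relation when $B_k$ is empty. With probability at least $1-Cnk_n^{-a}$, $B_k$ is empty for all $k\in K_n$ with $k\ge k_n$. Comparing $\hat k$ with these $k$ proves (3.9).

By (M), the function $I(t)=-\int g''f$ is Lipschitz on the range of $\theta$. If $\theta$ is twice continuously differentiable, (3.10) and the symmetry of the weights therefore give $\beta_i=O\{(k/n)^{2/d}\}$. By (3.11),

$$c/k\le r(k)/n\le C\{1/k+(k/n)^{4/d}\}.$$

If $a\le1+d/4$, take $k_n=n^{1/a+\varepsilon'}$ with $\varepsilon'>0$ small to obtain the stated rate. If $a>1+d/4$, take $k_n=n^b$ with $1/a<b<4/(4+d)$. The minimum of $r(k)/n$ over $K_n$ is then $O(n^{-4/(4+d)})$ and is attained above $k_n$. So (3.9) gives both the rate and asymptotic optimality. □

The covariance calculation in Step 2 is of the kind used for deleted estimates by Rogers and Wagner (1978). Theorem 3.4 requires neither a compact parameter set, as in Richter and Dahlhaus (2019), nor fitted densities bounded away from zero, as in the result of van der Laan et al. (2004) for large validation samples. Theorem 3.3 shows that its exponent $\eta$ and its threshold $1+d/4$ are best possible. At $a=1+d/4$, we have not decided whether the ratio of losses must tend to one.

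The families $\mathcal F_a$ are artificial. They rely on a multimodal likelihood being maximized over a noncompact interval, and their smoothers are accurate in squared error but not in Kullback–Leibler loss. What they establish is that the proviso of Chaudhuri and Dewanji, that every leave-one-out fit be close to its target, is a separate assumption. At the optimal window size, it does not follow from (C), from asymptotic normality, or from optimal mean squared error, and no fixed polynomial rate of pointwise consistency secures it in every dimension.
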